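\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\title{Why Does Incoherent Tensor Decomposition Have\\ No Spurious Local Minima? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the landscape of a fourth-order tensor with $k$ unit components of coherence $\tau$ and positive weights of ratio $\kappa=\lambda_{\max}/\lambda_{\min}$. Sanjabi, Baharlouei, Razaviyayn and Lee proved that if $k\tau\le 0.05$ and $\kappa\le 5/4$, then each local minimizer of the rank-one objective is within $\bO(\kappa\sqrt{k}\tau^3)$ of a component, up to sign. We derive this bound from a single term of the Hessian and one linear inequality. The proof needs neither a restricted isometry assumption nor any restriction on $\kappa$. We also give a short proof of their guarantee for the well-initialized tensor power method with deflation, using $\bO(\log\log(1/\tau))$ iterations.
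\end{abstract}

\section{Introduction}
The parameters of many latent variable models, including topic models and Gaussian mixtures, can be read off from a decomposition of a moment tensor into rank-one terms \citep{AGHKT}. Such a decomposition is often unique \citep{Kruskal}, but computing it is NP-hard in the worst case \citep{HL}. Orthogonal components are the basic tractable case: the tensor power method (TPM) recovers them \citep{AGHKT}, and so does local search \citep{GHJY}.

Less is known without orthogonality. \citet{GM} describe part of the landscape for random over-complete tensors, and \citet{SV} analyze power iterations for incoherent tensors of small rank. \citet{SBRL} give deterministic conditions under which every local minimizer is near a component. Later, \citet{QZLZZ} treated incoherent tight frames by dividing the sphere into two regions and classifying critical points, and \citet{KKP} studied a modified objective whose global optima are exactly the components. \textit{Our purpose is to prove the theorem of \citet{SBRL} in a few lines, by an argument that also removes its restriction on the weights.}

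We first fix notation. For unit vectors $u_1,\dots,u_k\in\mathbb{R}^d$ and weights $\lambda_i>0$, let
\[
T=\sum_{i=1}^k\lambda_i u_i^{\otimes 4},\qquad
T(I,w,w,w)=\sum_{i=1}^k\lambda_i(u_i^Tw)^3u_i,\qquad
\kappa=\frac{\lambda_{\max}}{\lambda_{\min}} .
\]
The problem under study is
\begin{equation}\label{eq:opt}
\min_{\|w\|=1}\ f(w)=-\frac14T(w,w,w,w)=-\frac14\sum_{i=1}^k\lambda_i(u_i^Tw)^4 .
\end{equation}
Since $f$ is even, components can be identified only up to sign. We call a local minimizer spurious if it is far from every $\pm u_i$. (With unequal weights, the local minima have different values even in the orthogonal case.)

The idea is easiest to see for orthogonal components. A local minimizer has an expansion $w=\sum_i x_iu_i$, and it has correlations $c_i=u_i^Tw$. We will see that the second-order condition forces $|x_j|\le\frac56|c_j|$ for all indices but one, whatever the components are. If they are orthogonal, then $x_j=c_j$, so these coefficients vanish and $w$ is a component up to sign. If they are incoherent, then $x_j=c_j+\bO(\tau)$, and the same inequality gives $c_j=\bO(\tau)$. The first-order condition makes $x_j$ proportional to $\lambda_jc_j^3$, which yields the rate $\tau^3$.

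The original proof has a different mechanism. It first separates the two largest correlations, using restricted isometry in the plane of the two corresponding components. It then splits a sum of sixth powers in order to bound the tangent of the angle to the nearest component by a fraction of itself plus an error. Both steps require $\kappa$ to be near $1$, and neither is needed here. Our ingredients do have precedents. A component serves as a test direction for the Hessian in \citet{QZLZZ} and \citet{KKP}. Pairing the stationarity equation with each component is the starting point of \citet{ZKW} and \citet{QZLZZ}, who then locate the roots of a perturbed cubic. What we add is to test \emph{every non-dominant} component first, after which the paired equations can be handled linearly.

Sections~\ref{sec:opt} and~\ref{sec:geo} contain the complete proof of the main theorem, and the remaining sections are supplements. Section~\ref{sec:ext} weakens the coherence hypothesis and treats random components. Section~\ref{sec:tpm} concerns TPM with deflation.

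\section{Optimality Conditions in Terms of the Components}\label{sec:opt}
Let $w$ be a local minimizer of~\eqref{eq:opt}, and put $c_i=u_i^Tw$ and $\lambda=\sum_i\lambda_ic_i^4$. Then $\lambda>0$, since otherwise $w\perp u_1$ and $f(w\cos t+u_1\sin t)<0=f(w)$ for all small $t\ne0$. Define
\begin{equation}\label{eq:def}
a_i=\frac{\lambda_ic_i^2}{\lambda}\ge 0,\qquad x_i=a_ic_i,
\qquad\text{so that}\qquad \sum_i a_ic_i^2=\sum_i x_ic_i=1 .
\end{equation}
For a unit vector $v\perp w$, the first two derivatives of $f(w\cos t+v\sin t)$ at $t=0$ are $-\lambda\sum_ix_iu_i^Tv$ and $\lambda\big(1-3\sum_ia_i(u_i^Tv)^2\big)$. Together with~\eqref{eq:def}, this gives the usual two conditions.
\begin{itemize}
\item First order:
\begin{equation}\label{eq:first}
w=\sum_{i}x_iu_i .
\end{equation}
\item Second order:
\begin{equation}\label{eq:second}
3\sum_i a_i(u_i^Tv)^2\le\|v\|^2\qquad\text{for all }v\perp w .
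\end{equation}
\end{itemize}

The components enter only through their pairwise inner products.

\begin{assumption}\label{ass:inc}
The unit vectors $u_1,\dots,u_k$ satisfy $|u_i^Tu_j|\le\tau$ whenever $i\neq j$.
\end{assumption}

This assumption is in force throughout. If $k\tau\le1$ and $|b_i|\le b$ for all $i$, expanding the square shows that
\begin{equation}\label{eq:norm}
\Big\|\sum_i b_iu_i\Big\|\le\sqrt{k+k^2\tau}\;b\le\sqrt{2k}\;b .
\end{equation}

\section{Geometric Analysis}\label{sec:geo}
We keep the notation above and number the components so that $a_1c_1^2$ is the largest of the numbers $a_ic_i^2$. The first lemma does not use incoherence.

\begin{lemma}\label{lem:a}
For every $j\ne1$ we have $a_j\le 5/6$.
\end{lemma}
\begin{proof}
The vector $v=u_j-c_jw$ is orthogonal to $w$, and $\|v\|^2=u_j^Tv=1-c_j^2$. Keeping only the $j$-th term of~\eqref{eq:second} gives $3a_j(1-c_j^2)^2\le1-c_j^2$. Hence $a_j(1-c_j^2)\le\frac13$, which also holds when $c_j^2=1$. By~\eqref{eq:def} and our numbering, $a_jc_j^2\le\frac12$. Adding the last two inequalities proves the claim.
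\end{proof}

Thus $x_j$ is a definite fraction smaller than $c_j$. Incoherence makes these two numbers nearly equal, so both must be small.

\begin{lemma}\label{lem:c}
If $k\tau\le0.05$, then $|c_j|\le8\tau$ for every $j\ne1$, and $\max_i|c_i|\ge3/4$.
\end{lemma}
\begin{proof}
Let $S=\sum_i|x_i|$. The inner product of~\eqref{eq:first} with $u_i$ gives $|c_i-x_i|\le\tau S$ for every $i$. For $j\ne1$, Lemma~\ref{lem:a} gives $|c_j-x_j|=(1-a_j)|c_j|\ge|c_j|/6$. Therefore
\begin{equation}\label{eq:linear}
|c_j|\le6\tau S,\qquad |x_j|\le5\tau S\qquad(j\neq1).
\end{equation}
Also $|x_1|\le|c_1|+\tau S\le1+\tau S$. Summing over the indices yields $S\le1+5k\tau S\le1+S/4$, so $S\le4/3$. The first claim now follows from~\eqref{eq:linear}, and the second from $1=\sum_ix_ic_i\le S\max_i|c_i|$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\tau\le0.05$, and let the positive weights be arbitrary. Every local minimizer $w$ of~\eqref{eq:opt} satisfies
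\[
\|w-su_i\|\le4600\,\kappa\sqrt{k}\,\tau^3
\]
for some index $i$ and sign $s\in\{-1,1\}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:c}, $\lambda\ge(3/4)^4\lambda_{\min}$, and so for $j\ne1$,
\[
|x_j|=\frac{\lambda_j|c_j|^3}{\lambda}\le(4/3)^4\,\kappa\,(8\tau)^3\le1620\,\kappa\tau^3 .
\]
Then~\eqref{eq:first} and~\eqref{eq:norm} give $\|w-x_1u_1\|\le2300\,\kappa\sqrt k\,\tau^3$. Replacing $x_1$ by its sign $s$ at most doubles this distance, because $|x_1-s|=\big|\,\|x_1u_1\|-\|w\|\,\big|\le\|w-x_1u_1\|$.
\end{proof}

The cases $\kappa=1$ and $\kappa\le5/4$ are Theorems~3.4 and~4.1 of \citet{SBRL}, where the absolute constant is left unspecified. We have not tried to optimize it.

\section{Extension to Cumulative Coherence and Random Components}\label{sec:ext}
The same proof works when $k\tau$ is replaced by the cumulative coherence of \citet{Tropp},
\[
\mu=\max_j\sum_{i\neq j}|u_i^Tu_j|\le k\tau .
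\]
It also gives a second bound that does not involve the weights.

\begin{theorem}\label{thm:mu}
If $\mu\le0.05$, then every local minimizer of~\eqref{eq:opt} is within $\sqrt k\,\min\{4600\,\kappa\tau^3,\ 20\,\tau\}$ of some $\pm u_i$.
\end{theorem}
\begin{proof}
The bound on $k\tau$ was used twice. In~\eqref{eq:norm}, the term $k^2\tau$ may be replaced by $k\mu$. In Lemma~\ref{lem:c}, we have $|x_1|\le1+|c_1-x_1|$ and $|x_j|\le5|c_j-x_j|$ for $j\ne1$, so
\[
S\le1+5\sum_i|c_i-x_i|\le1+5\sum_j|x_j|\sum_{i\ne j}|u_i^Tu_j|\le1+5\mu S .
\]
Thus $S\le4/3$ again, and the first bound follows as before. For the second, use $|x_j|\le20\tau/3$ from~\eqref{eq:linear} in the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}
Let $u_1,\dots,u_k$ be independent and uniform on the unit sphere, with $k\le\sqrt d/40$. With probability at least $1-1/d-e^{-\sqrt d/40}$, every local minimizer of~\eqref{eq:opt} is within $\bO\big(\kappa\sqrt k\,((\log d)/d)^{3/2}\big)$ of some $\pm u_i$.
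\end{corollary}
\begin{proof}
We may assume $k\ge2$. Given $u_j$, the variables $X_i=u_i^Tu_j$, $i\ne j$, are independent and symmetric, with
\[
\mathbb{E}X_i^{2p}=\frac{(2p-1)!!}{d(d+2)\cdots(d+2p-2)}\le\frac{(2p-1)!!}{d^p}.
\]
Hence $\mathbb{E}e^{t|X_i|}\le2e^{t^2/(2d)}$. By Markov's inequality, a sum of $m$ of the $|X_i|$ exceeds $y>0$ with probability at most $2^me^{-dy^2/(2m)}$. Taking $m=1$ and a union bound, Assumption~\ref{ass:inc} with $\tau=2\sqrt{(\log d)/d}$ fails with probability at most $k^2/d^2\le1/d$. Taking $m=k-1$, we have $\mu>0.05$ with probability at most $k2^{k-1}e^{-d/(800k)}\le e^{k-d/(800k)}\le e^{-\sqrt d/40}$. Now apply Theorem~\ref{thm:mu}.
\end{proof}

\begin{remark}
Unlike the bound on $\kappa$, the bound on $k\tau$ or $\mu$ cannot be dropped. Take $k$ large, equal weights, and $u_i^Tu_j=\tau=2/k$ for all $i\ne j$. Put $g=1+(k-1)\tau=3-\tau$. The unit vector $w=\sum_iu_i/\sqrt{kg}$ has $c_i=\sqrt{g/k}$ and $a_i=1/g$, so it satisfies~\eqref{eq:first}. The eigenvalues of $\sum_iu_iu_i^T$ on $w^\perp$ are at most $1-\tau<g/3$, so~\eqref{eq:second} is strict for $v\neq0$. Thus $w$ is a local minimizer whose correlations are all below $\sqrt{3/k}$.
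\end{remark}

\section{Recovery by Power Iterations after Deflation}\label{sec:tpm}
A local minimizer approximates one component. To reach the others, one subtracts the terms already found and runs TPM on the resulting tensor $T_i$. Starting from a unit vector $w_0$, TPM performs $N$ steps
\[
w_{t+1}=\frac{T_i(I,w_t,w_t,w_t)}{\|T_i(I,w_t,w_t,w_t)\|}
\]
and returns $\hat u_i=w_N$ and $\hat\lambda_i=T_i(w_N,w_N,w_N,w_N)$. The next result says that deflation errors do not accumulate. It is Theorem~5.1 of \citet{SBRL}, with the constants chosen in their proof and with fewer iterations than their $\bO(1)+\bO(\log(1/(\sqrt k\tau^4)))$.

\begin{theorem}\label{thm:tpm}
Let $T=\sum_ju_j^{\otimes4}$, $0<k\tau\le10^{-3}$ and $\epsilon=350\sqrt k\,\tau^3$. Fix $i$ and let $T_i=T-\sum_{j<i}\hat\lambda_j\hat u_j^{\otimes4}$. Suppose that
\begin{itemize}
\item $\min_{s=\pm1}\|\hat u_j-su_j\|\le\epsilon$ and $|1-\hat\lambda_j|\le5\epsilon$ for all $j<i$;
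\item $|u_i^Tw_0|\ge\tau$, and $|u_i^Tw_0|\ge2|u_j^Tw_0|$ for all $j\ne i$.
\end{itemize}
Then for every $N\ge1+\log_2\log_2(1/\tau)$, the output of TPM satisfies
\[
\min_{s=\pm1}\|\hat u_i-su_i\|\le\epsilon\qquad\text{and}\qquad|1-\hat\lambda_i|\le5\epsilon .
\]
\end{theorem}

The proof is in Appendices~\ref{app:helper} and~\ref{app:proof}. It tracks ratios of correlations, the device behind the doubly logarithmic rates of \citet{AGHKT} and \citet{SV}. Finding a suitable $w_0$ by random restarts is a separate probabilistic question \citep[Section~5.2]{SBRL}, which we do not revisit.

\appendix
\section{A Helper Lemma for One Power Step}\label{app:helper}
Assume the hypotheses of Theorem~\ref{thm:tpm}. After changing the signs of some components, we may suppose that $\|\hat u_j-u_j\|\le\epsilon$ for $j<i$ and that $u_i^Tw_0>0$. Note that $\epsilon\le\tau^2$. Call a nonzero vector $w$ \emph{$r$-good} if
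\[
u_i^Tw\ge\tau\|w\|\qquad\text{and}\qquad|u_j^Tw|\le r\,u_i^Tw\quad\text{for all }j\ne i .
\]
This property is invariant under positive scaling.

\begin{lemma}\label{lem:step}
Let $3\tau\le r\le\frac12$, let $w$ be $r$-good with $u_i^Tw=1$, and put $z=T_i(I,w,w,w)$. Then $z$ is $\max\{3\tau,r^2\}$-good. If $r=3\tau$, then also $\|z-u_i\|\le\epsilon/2$.
\end{lemma}
\begin{proof}
With $c_j=u_j^Tw$ and $\hat c_j=\hat u_j^Tw$, we have $z=u_i+y+e$, where
\[
y=\sum_{j>i}c_j^3u_j,\qquad
e=\sum_{j<i}\Big[(c_j^3-\hat c_j^3)u_j+\hat c_j^3(u_j-\hat\lambda_j\hat u_j)\Big].
\]
Let $j<i$. Since $\|w\|\le1/\tau$, we have $|c_j-\hat c_j|\le\epsilon/\tau\le r/3$, and so $|\hat c_j|\le4r/3$. Moreover, $\|u_j-\hat\lambda_j\hat u_j\|\le5\epsilon+(1+5\epsilon)\epsilon\le7\epsilon$. Each bracket therefore has norm at most
\[
\Big(1+\frac43+\frac{16}9\Big)\frac{r^2\epsilon}{\tau}+7\Big(\frac{4r}3\Big)^3\epsilon\le\frac{5r^2\epsilon}{\tau},
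\]
and consequently
\begin{equation}\label{eq:e}
\|e\|\le5kr^2\epsilon/\tau\le0.005\,r^2 .
\end{equation}
For every index $j$ we also have $|u_j^Ty|\le(1+k\tau)r^3$, so $|u_j^T(y+e)|\le0.51\,r^2$. It follows that
\[
u_i^Tz\ge0.87,\qquad
|u_j^Tz|\le\tau+0.51\,r^2\le0.85\max\{3\tau,r^2\}\quad(j\ne i).
\]
Since $\tau\|z\|\le\tau(k+2)\le0.003$, the first claim holds. If $r=3\tau$, then~\eqref{eq:norm} and~\eqref{eq:e} give
\[
\|z-u_i\|\le27\sqrt{2k}\,\tau^3+45k\tau\epsilon\le\epsilon/2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:tpm}}\label{app:proof}
\begin{proof}
The vector $w_0$ is $\frac12$-good. By Lemma~\ref{lem:step} and induction, $w_t$ is well defined and $\max\{3\tau,2^{-2^t}\}$-good. In particular, $w_{N-1}$ and $w_N$ are $3\tau$-good. For $t\in\{N-1,N\}$, the lemma thus shows that
\[
z_t=\frac{T_i(I,w_t,w_t,w_t)}{(u_i^Tw_t)^3}\qquad\text{satisfies}\qquad\|z_t-u_i\|\le\epsilon/2 .
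\]
Since $\hat u_i=z_{N-1}/\|z_{N-1}\|$, we obtain $\|\hat u_i-u_i\|\le2\|z_{N-1}-u_i\|\le\epsilon$. Hence $c=u_i^T\hat u_i$ lies in $[1-\epsilon^2/2,\,1]$. Finally, $\hat\lambda_i=c^3\,\hat u_i^Tz_N$ is within $\epsilon/2$ of $c^4$, so $|1-\hat\lambda_i|\le\epsilon/2+2\epsilon^2\le5\epsilon$.
\end{proof}

\end{document}
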